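# TP Decoding and Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree pruning (TP) turns the computation tree of belief propagation into a finite tree whose root marginal is exact. The construction is known for pairwise interactions of binary variables, for parity checks and for a few other local constraints. We ask which constraints allow it.

We answer this question for binary variables and for complex boundary conditions that do not depend on the channel outputs. The constraints are the *determinantal* ones: up to a change of basis on each variable, they list the principal minors of a matrix. Every factor graph with determinantal factors has an exact self-avoiding walk tree. Any other factor, together with a few parity checks, forms a graph that has none. Among binary linear component codes, the determinantal ones are the series-parallel codes. Among symmetric constraints, they are the solutions of second-order recurrences and, up to a change of basis, one exception: the ice rule. In these two families the negative result extends to prunings of any depth that leave the neighborhood of the root intact.

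## I. Introduction

Belief propagation (BP) evaluates a marginal on the computation tree instead of the factor graph, and is therefore misled by loops. Weitz [1] showed that, for binary variables with pairwise interactions, the error can be removed exactly. One cuts each branch where it closes a loop and fixes the variable found there. Lu, Méasson and Montanari [2] carried this idea to linear codes under the name *TP decoding*. They apply a Fourier transform at each parity check, which turns the Tanner graph into a pairwise model with signed weights.

Suppose now that a parity check is replaced by a Hamming code, or by a cardinality constraint. Can the computation tree still be pruned so as to give the exact marginal? There are three reasons to ask. $(i)$ Exact trees are a basic tool for reducing questions on graphs to questions on trees. $(ii)$ The known trees were found one at a time, with no criterion telling when to expect one. $(iii)$ Once positivity is given up, as it is in [2], the question becomes algebraic and admits a complete answer.

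### A. Qualitative Features and Relation to Earlier Work

The clue is the 'concatenation' rule of [2]. Suitably scaled, the messages entering a node of the pruned tree satisfy linear relations, and the outgoing message is a *linear* function of them. The BP update, on the other hand, is *multilinear*. The two descriptions agree when the BP update is Cramer's rule for a linear system. We will show that this is the only way for them to agree.

Exact tree recursions are known for matchings [3], binary pairwise models [1], [4], parity checks [2], monotone clauses and related hypergraph models [5], [6], and Fibonacci gates [7]. Nair and Tetali [8] treat general interactions, but their recursion is not ordinary BP on a subtree of the computation tree. On the negative side, Liu, Mani and Pernice [9] rule out Weitz-type reductions for a class of pairwise models with three or more states. Their obstruction comes from the alphabet, and does not address factors with many binary arguments. To our knowledge, no characterization of such factors was known.

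Determinantal functions have their own literature. The cofactors and discriminants used below are standard tools in the principal minor problem, see Al Ahmadieh and Vinzant [10]. Huang and Oeding [11] study matrices whose principal minors depend only on their size. Closest to our positive result, Mohanty and O'Donnell [12] extend Godsil's tree-like walk formula to certain expected characteristic polynomials, using heaps of pieces.

### B. Contributions and Outline

Section II defines the self-avoiding walk tree of a binary factor graph and constructs an exact boundary condition when all factors are determinantal (Proposition 1). This covers every factor of degree at most three. Section III proves the converse (Proposition 2): for each other factor there is a small graph on which no boundary condition is exact. For non-negative factors and Gaussian noise, none is even arbitrarily accurate.

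Section IV lets the walks go around loops any number of times. We give a condition on a factor under which this does not help, on a graph with a single cycle, as long as the neighborhood of the root is kept (Proposition 3). Section V classifies linear component codes and symmetric constraints (Propositions 4 and 5). Section VI discusses what remains open.

All results concern exactness rather than efficiency. As in [2], the full tree can be exponentially large.

## II. Exact Trees for Determinantal Factors

Consider a finite factor graph $G=(V,F,E)$ without multiple edges. Each $i\in V$ carries a bit $x_i$ and a weight $\psi_i\in\mathbb C^2$. In decoding, $\psi_i(x_i)$ is the channel likelihood. Each $a\in F$ carries a non-zero function $f_a:\{0,1\}^{\partial a}\to\mathbb C$. The unnormalized marginal at $i$ is
$$\omega_i(x_i)=\sum_{\{x_j:\,j\neq i\}}\ \prod_{j\in V}\psi_j(x_j)\prod_{a\in F}f_a(x_{\partial a}).$$

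We call the arguments of a function its *legs*. A function $f$ with legs $0,\dots,d$ is identified with the multilinear form
$$f(r_0,\dots,r_d)=\sum_x f(x)\prod_j r_j(x_j),\qquad r_j\in\mathbb C^2 .$$
Fixing one $r_j$ is called *contracting* leg $j$. The BP update towards leg $0$ is the vector $f(\cdot,r_1,\dots,r_d)$. For a function $\Phi$ of the legs $1,\dots,d$, we put $f(\cdot,\Phi)=\sum_x f(\cdot,x)\Phi(x)$.

Finally, let $Jq=(q(1),-q(0))$. We write $p\parallel q$ if $p\cdot Jq=0$, that is, if $p$ and $q$ are linearly dependent.

### A. The Tree and its Boundary Conditions

Let $\mathsf{SAW}(i)$ be the tree of walks from $i$ that use no edge twice and visit no variable node twice, except possibly at their end-point. Its nodes are of three kinds.

- A *fresh* node is a walk whose end-point has not been visited before. It carries the weight or function of that end-point.
- A *terminated* node is a walk that returns to a variable node. It is a leaf.
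- A *revisited* node is a walk that returns to a factor node. Its legs are the arrival edge and the edges of that factor not yet used.

A *boundary condition* assigns a non-zero vector to each terminated node and a non-zero function to each revisited node. It may depend on $G$ and on the walk in any way, but not on $\psi$. Let $\nu_i$ be the root marginal of the resulting tree model, as computed by BP. The boundary condition is *exact* if $\nu_i\parallel\omega_i$ for all $\psi$.

If a revisited node carries a product of one-leg functions, its descendants only contribute a scalar, and the walk effectively stops there. This is the situation in [1] and [2].

Notice that a tree with $\nu_i\equiv0$ counts as exact. This convention makes the converse stronger. In the positive result we will exclude the degeneracy separately.

### B. Determinantal Functions

A function $f$ with $n$ legs is *determinantal* if there are $2\times n$ matrices $A_1,\dots,A_n$ such that
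$$f(r_1,\dots,r_n)=\det\big[\,r_1^TA_1;\ \dots;\ r_n^TA_n\,\big].\tag{1}$$
Semicolons separate rows. In words, the bit $x_j$ selects one of two candidates $A_j(0)$, $A_j(1)$ for the $j$-th row. If $f(0,\dots,0)=1$, we can take $A_j(0)$ to be the $j$-th unit vector. The values of $f$ are then the principal minors of the matrix with rows $A_j(1)$.

**Lemma 1.**

(a) *Over any field, a determinant with $n\ge1$ rows of the form $r_j^TA_j$ and any number of constant rows is determinantal.*

(b) *Determinantal functions are closed under linear maps on a leg, contraction of a leg, products in disjoint legs, and the joining operation $\sum_y f(x,y)g(y,x')$ along one leg.*

(c) *If $\sum_xf(x)\prod_jt_j^{x_j}=\det\big(C+\sum_jt_j\,p_jq_j^T\big)$ for a matrix $C$ and vectors $p_j,q_j$, then $f$ is determinantal.*

(d) *Every function with at most three legs is determinantal.*

*Proof.* (a) If the constant rows are dependent, the function is zero. Otherwise, turn them into unit vectors by column operations and expand along them. Constant factors are absorbed into $A_1$.

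(b) Linear maps act on the $A_j$, contraction creates a constant row, and products give block diagonal matrices. For joining, let $A_n$ and $A'_1$ belong to the joined legs. Keep the other rows of the block diagonal matrix, and insert between the blocks the two constant rows
$$(A_n(0),\,A_1'(1)),\qquad(-A_n(1),\,A_1'(0)).$$
The determinant is $f(x,0)g(0,x')+f(x,1)g(1,x')$, and (a) applies.

(c) Let $P,Q$ have columns $p_j,q_j$. The polynomial is the determinant of
$$\begin{pmatrix}C&-P\\ \mathrm{diag}(t)\,Q^T&I\end{pmatrix}.$$
Each $t_j$ occurs in one row only, so (a) applies.

(d) By (b), it is enough to treat three legs. The quadratic form $m\mapsto\det f(\cdot,m,\cdot)$ has a non-zero root. Hence $f(\cdot,m,m')=0$ for some $m,m'\ne0$, and after a change of bases $f(x,1,1)=0$ for both values of $x$. Give the second leg the rows $e_2,e_1$, the third leg the rows $e_3,e_1$, and the first leg the rows $(f(x,0,0),-f(x,1,0),-f(x,0,1))$. ∎

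A non-zero function is *connected* if it is not a product of functions of two disjoint non-empty sets of legs.

**Lemma 2.** *Let $f$ be connected, with legs $0,\dots,d$ and $d\ge1$. If a polynomial vector $h(r)$ satisfies $h(r)\parallel f(\cdot,r)$ for all $r=(r_1,\dots,r_d)$, then $h(r)=\lambda(r)f(\cdot,r)$ for a polynomial $\lambda$.*

*Proof.* Every factor of a multilinear form is a multilinear form in a subset of the legs. A non-constant common factor of the two components of $f(\cdot,r)$ would thus split $f$. So the components are coprime, and the claim follows from unique factorization. ∎

### C. Construction of the Boundary Condition

The next lemma replaces the telescoping product of [1]. The function $\Phi$ stands for the rest of the graph, which may couple the legs of $f$ arbitrarily.

**Lemma 3.** *Let $f\ne0$ be determinantal, with legs $0,\dots,d$ and $d\ge1$. There are non-zero determinantal functions $B_j$ of the legs $\{1,\dots,d\}\setminus\{j\}$ (constants if $d=1$) with the following property. For every $\Phi$, the vectors*
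$$m_j(x_j)=\sum_{x_{\setminus j}}\Phi(x)\,B_j(x_{\setminus j}),\qquad j=1,\dots,d,$$
*satisfy*
$$f(\cdot,m_1,\dots,m_d)\parallel f(\cdot,\Phi).\tag{2}$$

*Proof.* Assume first that $f$ is connected. Let $v(r)\in\mathbb C^{d+1}$ be the vector of cofactors, defined by
$$w\cdot v(r)=\det[\,w;\ r_1^TA_1;\ \dots;\ r_d^TA_d\,]\quad\text{for all }w.$$
Let $B_j$ be the determinant (1) with $A_j(0)$ in the row of leg $0$ and $A_j(1)$ in the row of leg $j$. It is determinantal by Lemma 1(a). Expanding the row $r_j^TA_j$ gives
$$A_0v(r)=f(\cdot,r),\qquad A_jv(r)=B_j(r_{\setminus j})\,Jr_j .$$
Since $v$ is multilinear, it extends linearly from product functions to all $\Phi$, and
$$A_0v(\Phi)=f(\cdot,\Phi),\qquad A_jv(\Phi)=Jm_j.\tag{3}$$

If $v(\Phi)=0$, then (2) is trivial. Otherwise put $m_0=Jf(\cdot,\Phi)$. By (3), all the $d+1$ rows $m_j^TA_j$ annihilate $v(\Phi)$. Their determinant $f(m_0,\dots,m_d)$ therefore vanishes, and this is (2).

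Suppose that $B_j=0$, so that $A_jv(r)=0$ for all $r$. Let $r'$ be $r$ with $r_j$ replaced by a fixed vector, chosen so that $f(\cdot,r')\not\equiv0$. For generic $r$, the common kernel of the rows $r_k'^TA_k$, $k\geq 1$, is spanned by $v(r')$ and contains $v(r)$. Hence $f(\cdot,r')\parallel f(\cdot,r)$. This contradicts Lemma 2, because $f(\cdot,r')$ is non-zero and does not depend on $r_j$.

If $f$ is not connected, write $f=f'f''$, where $f'$ is connected and contains leg $0$. Both factors are determinantal, by contraction. Take $B_j=B_j'f''$ for the legs $j\ge1$ of $f'$, and $B_j\equiv1$ for the other legs. Then (2) follows from the statement for $f'$, applied to $\Phi$ summed against $f''$. It is trivial if $f'$ has only one leg. ∎

For connected $f$, the matrices $A_1,\dots,A_d$ have no common non-zero kernel vector, since otherwise leg $0$ would split off. By (3), $f(\cdot,\Phi)$ is then a fixed linear function of $(m_1,\dots,m_d)$. This is the general form of the concatenation rule.

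**Proposition 1.** *If all factors of $G$ are determinantal, then $\mathsf{SAW}(i)$ has an exact boundary condition for every $i\in V$. It remains exact if an arbitrary $2\times2$ matrix $M_e$ is inserted on each edge $e$ and on all its copies. As a polynomial in these matrices and in $\psi$, the root marginal $\nu_i$ is not zero.*

*Proof.* Regard $G$ as a network with bits on the edges. A variable node then carries the function that forces its legs to be equal, weighted by $\psi$. Attach a dangling edge to the root.

At a variable node we use Weitz's choice
$$B_j=\prod_{k<j}\mathbb I(x_k=0)\prod_{k>j}\mathbb I(x_k=1),$$
which does not involve $\psi$. It gives $m_1(1)=\Phi(1,\dots,1)$, $m_d(0)=\Phi(0,\dots,0)$ and $m_j(0)=m_{j+1}(1)$. Hence (2) holds. At factor nodes we use Lemma 3.

To each walk $\gamma$ in the tree we associate a network $N(\gamma)$ with one dangling edge, starting from $G$ at the root. Suppose $\gamma$ is not terminated, and its end-point carries the function $g$ in $N(\gamma)$. Call the dangling leg $0$ and the other legs $1,\dots,d$. For the child $\gamma_j$, replace $g$ by $B_j$, delete leg $0$, and let edge $j$ dangle from its other end.

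This defines the boundary condition. A revisited node receives the function that its end-point carries in $N(\gamma)$. At a terminated node, the end-point carries a product of indicators, and we assign the indicator on the arrival leg.

Let $Z(\gamma)\in\mathbb C^2$ be the partition function of $N(\gamma)$, as a function of the dangling bit. Let $\tau(\gamma)$ be the BP message sent by $\gamma$ towards the root. Both are non-zero polynomials. Indeed, put $M_e=p_eq_e^T$ with indeterminate vectors $p_e,q_e$. Then each becomes a product of non-zero node functions, each evaluated at independent vectors.

We prove $\tau(\gamma)\parallel Z(\gamma)$ by induction from the leaves. At a leaf, $Z(\gamma)$ is a multiple of $\tau(\gamma)$ by construction. At any other node, let $\Phi$ be the sum over the rest of $N(\gamma)$, and let $M_j$ be the suitably oriented matrix on leg $j$. Then
$$Z(\gamma)=g(\cdot,\Phi),\qquad m_j=M_jZ(\gamma_j),\qquad \tau(\gamma)=g\big(\cdot,M_1\tau(\gamma_1),\dots,M_d\tau(\gamma_d)\big).$$
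By induction, $\tau(\gamma_j)$ equals $Z(\gamma_j)$ times a rational function. Equation (2) completes the step.

At the root we obtain the polynomial identity $\nu_i\parallel\omega_i$, which specializes to $M_e=I$. ∎

With hard constraints, $\nu_i$ can vanish at $M_e=I$. This is the $0/0$ problem noticed in [2]. Whenever $\omega_i\neq0$, the true marginal ratio is recovered as the limit of the tree ratios for generic $M_e\to I$.

## III. The Converse

Given $f$ with legs $0,\dots,d$, define a graph $G_f$ as follows. One factor node $a$ carries $f$ and is adjacent to bits $v_0,\dots,v_d$. There are further bits $z,u_1,\dots,u_d$, and parity checks
$$c_j:\quad v_j+u_j+z=0 \pmod 2,\qquad j=1,\dots,d.$$
The root is $v_0$.

**Proposition 2.** *Let $f$ be connected and not determinantal. Then $\mathsf{SAW}(v_0)$ in $G_f$ has no exact boundary condition.*

Connectedness is no restriction. Any non-determinantal function has a connected non-determinantal factor $f'$. Build the graph on the legs of $f'$, and attach bits of degree one to the remaining legs. For generic weights on these bits, summing over them turns an exact boundary condition into an exact one for $G_{f'}$.

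*Proof.* Assume that an exact boundary condition is given. We choose weights for which all messages entering $a$ become affine functions of $d$ parameters. We then read off a determinant from these affine functions.

Let $r_j=(1,y_j)$ and $\bar r_j=(1,-y_j)$, where $y$ is fixed below. For $t\neq 0$ and $\xi\in(\mathbb C\setminus\{0\})^d$, take $\psi_{v_0}=(1,1)$ and
$$\psi_{v_j}=r_j,\qquad \psi_{u_j}(u)=1+(-1)^ut\xi_j,\qquad \psi_z(z)=\tfrac12\big(1+(-1)^z/t\big).$$
After summing over $u_j$, the $j$-th branch presents to $a$ the vector
$$r_j+(-1)^z\,t\xi_j\,\bar r_j.\tag{4}$$
Moreover $\sum_z\psi_z(z)=1$ and $\sum_z(-1)^z\psi_z(z)=1/t$. As $t\to0$, the true marginal therefore tends to
$$w(\xi)=f(\cdot,r)+\sum_{k=1}^d\xi_k\,f(\cdot,r_1,\dots,\bar r_k,\dots,r_d).$$

Now consider the tree. Apart from the leaves $u_j$, its branches are the walks
$$v_0,\ a,\ v_j,\ c_j,\ z,\ c_k,\ v_k,\ a,\ v_l,\ c_l,\ z$$
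with $j,k,l$ distinct. Let $g_{jk}$ be the function at the second visit to $a$, and $h=h_{jkl}$ the vector at the second visit to $z$. By (4), the message entering $g_{jk}$ on leg $l$ is
$$(h(0)+h(1))\,r_l+(h(0)-h(1))\,t\xi_l\,\bar r_l .$$
After division by a non-zero scalar, it tends to $r_l$ if $h(0)+h(1)\ne0$, and to $\bar r_l$ otherwise. Consequently the rescaled message from $g_{jk}$ to $v_k$ has a limit $s_{jk}$ *that does not depend on $\xi$*.

Since $g_{jk}\ne0$, the product $s_{jk}\cdot r_k$ is a non-zero polynomial in $y$. Fix $y$ so that these products, all the $y_j$, and the vector $f(\cdot,r)$ are non-zero. Put $b_{jk}=(s_{jk}\cdot\bar r_k)/(s_{jk}\cdot r_k)$.

The rescaled message from $c_k$ to $z$ is $1+(-1)^zt\xi_k(b_{jk}+o(1))$. Multiply these messages by (4) and sum against $\psi_z$. The rescaled message entering the first copy of $a$ on leg $j$ tends to
$$m_j(\xi)=\Big(1+\sum_{k\ne j}b_{jk}\xi_k\Big)r_j+\xi_j\,\bar r_j .$$
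Exactness survives rescaling and limits. Hence
$$f(\cdot,m_1(\xi),\dots,m_d(\xi))\parallel w(\xi),\tag{5}$$
and by continuity this holds for all $\xi\in\mathbb C^d$.

Both $w$ and the $m_j$ are affine in $\xi$. Put $\hat\xi=(1,\xi_1,\dots,\xi_d)^T$, and define $2\times(d+1)$ matrices by
$$A_0\hat\xi=w(\xi),\qquad A_j\hat\xi=Jm_j(\xi).$$
Let $\tilde f$ be the determinantal function built from them. The rows $(Jw(\xi))^TA_0$ and $m_j(\xi)^TA_j$ all annihilate $\hat\xi$. So $\tilde f$ also satisfies (5).

Near $\xi=0$ we have $w(\xi)\ne0$, and thus $\tilde f(\cdot,m(\xi))\parallel f(\cdot,m(\xi))$. In the basis $r_j,\bar r_j$, the slope of $m_j(\xi)$ is $\xi_j+O(|\xi|^2)$. The directions of $m_1(\xi),\dots,m_d(\xi)$ therefore fill an open set, and the two updates are parallel on all inputs. Lemma 2 and a comparison of degrees give $\tilde f=\lambda f$ for a constant $\lambda$.

Finally, $r_j^TA_j\hat\xi=-2y_j\xi_j$. Therefore
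$$\tilde f(\cdot,r)=w(0)\prod_j(-2y_j)\ne0 .$$
So $\lambda\neq0$ and $f$ is determinantal, a contradiction. ∎

The proof uses unphysical weights. Since exactness is a polynomial identity, the failure also shows on actual channels.

**Fact 1.** *Let $f$ be as in Proposition 2 and non-negative. Assume that the likelihood ratios of the bits of $G_f$ are positive and have a joint density, as on the Gaussian channel. Let $\mu$ be the a posteriori probability that $v_0=1$, and let $\hat\mu=\nu(1)/(\nu(0)+\nu(1))$ be its tree estimate. There is $\delta>0$ such that every boundary condition satisfies*
$$\mathbb E\min\{1,|\hat\mu-\mu|\}\ge\delta .$$
*The minimum is read as $1$ when $\hat\mu$ is undefined.*

*Proof.* Otherwise, take a sequence of boundary conditions with error tending to zero, and scale all their vectors and functions to unit norm. Along a subsequence they converge, and $\hat\mu\to\mu$ almost surely. For the limiting boundary condition, $\nu(1)=\mu\,(\nu(0)+\nu(1))$ almost surely. The polynomial $\nu\cdot J\omega$ is homogeneous in each $\psi_j$ and vanishes on a set of likelihood ratios of positive measure. It is therefore zero, contradicting Proposition 2. ∎

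## IV. Pruning at Arbitrary Depth

One might hope to evade Proposition 2 by letting walks go around loops several times. We now give a condition that excludes this.

Choose three legs of $f$, labeled $0,1,2$, and contract the others with indeterminate vectors. This gives a three-leg function $T$ over a field $\mathbb K$ of rational functions. Let $\Delta$ be the discriminant of the quadratic form $m\mapsto\det T(\cdot,m,\cdot)$. It is Cayley's hyperdeterminant of $T$, and a polynomial in the indeterminates.

We call $f$ *obstructed* if, for some choice of three legs, $\Delta$ is not the square of a polynomial. Then $\Delta$ is not a square in $\mathbb K$ either, which is equivalent to
$$T(\cdot,m,m')\ne0\quad\text{for all non-zero }m,m'\in\mathbb K^2.\tag{6}$$
Squares stay squares under substitution. Hence contractions and changes of basis of an unobstructed function are unobstructed.

**Fact 2.** *A determinantal function is not obstructed.*

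*Proof.* By Lemma 1(a), $T$ is a $3\times3$ determinant over $\mathbb K$. The four rows of $A_1$ and $A_2$ are dependent. So there are non-zero $m,m'$ for which $m^TA_1$ and $m'^TA_2$ are dependent, and (6) fails. ∎

Consider a graph that consists of one node carrying $f$, adjacent to the root, and of bits and parity checks. A *pruning* is any finite subtree of the computation tree (the tree of non-reversing walks), modified as follows.

- An arbitrary vector is fed into each edge that was cut.
- The weight of any copy of a bit may be replaced by an arbitrary vector.
- Any copy of $f$ may be replaced by an arbitrary function.

These data do not depend on $\psi$. The only further requirement is that the root, the adjacent copy of $f$, and the bits adjacent to that copy are kept unchanged.

**Proposition 3.** *Let $f$ be obstructed. There is a graph of the above form, with a single cycle and parity checks of degree three, on which no pruning has a root marginal that is a non-zero polynomial in $\psi$ and is parallel to the true marginal for all $\psi$.*

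*Proof.* Attach bits of degree one to the legs $0,3,\dots,d$, and take the first as the root. Let $\mathbb K$ be generated by their weights; (6) holds over this field too.

Join legs $1$ and $2$ by a path that alternates between bits and checks, each check having one pendant bit. A bit of weight $p$ on the path, and a check whose pendant bit has weight $p$, have transfer matrices
$$D(p)=\begin{pmatrix}p(0)&0\\0&p(1)\end{pmatrix},\qquad X(p)=\begin{pmatrix}p(0)&p(1)\\p(1)&p(0)\end{pmatrix}.$$
Let $w$ collect these weights, and let $M(w)$ be the product of the matrices along the path. The true marginal is $D(\psi_0)\,T(\cdot,M(w))$.

We first choose the length of the path. The map $M\mapsto T(\cdot,M)$ goes from $\mathbb K^4$ to $\mathbb K^2$, so its kernel contains some $M^*\ne0$. By (6), $M^*$ does not have rank one. It is therefore invertible.

The invertible matrices $D(p)$ and $X(p)$ generate $GL_2(\mathbb K)$. Indeed, $X(1,2)D(2,-3)X(1,3)$ is lower triangular and not diagonal, and $X(0,1)$ exchanges the coordinates. We can thus write $M^*=M(w^*)$, for a suitable path and a point $w^*$ over $\mathbb K$, with every factor invertible. Inserting cancelling factors, we ensure that three consecutive factors are $I,\,X(1,2),\,I$.

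Suppose that a pruning has the two stated properties. Its root marginal is $D(\psi_0)\,T(\cdot,m(w),m'(w))$, where $m,m'$ come from the two directions around the cycle. Hence
$$T(\cdot,m(w),m'(w))\parallel T(\cdot,M(w)).\tag{7}$$
Each of $m,m'$ is a non-zero polynomial, obtained by applying a product of matrices to a fixed vector. Each of these matrices is either a factor of $M(w)$ or has entries in $\mathbb K$.

If a matrix of the second kind is singular, take the one nearest to the root. It and everything below it amount to a fixed non-zero vector times a non-zero scalar polynomial. We cancel this polynomial from (7). All remaining matrices are invertible at $w^*$. By (6),
$$\eta=T(\cdot,m(w^*),m'(w^*))\ne0 .$$

Now move a single weight from $w^*_s$ to $w_s^*+tp$. The right-hand side of (7) becomes $t\,T(\cdot,M')$, where $M'$ is the product for $M^*$ with its $s$-th factor replaced by $D(p)$ or $X(p)$. Dividing by $t$ and setting $t=0$ gives $\eta\parallel T(\cdot,M')$.

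These matrices $M'$ span all $2\times2$ matrices. To see this, vary only the three distinguished factors. Up to fixed invertible matrices on both sides, we obtain $D(p)X(1,2)$, $X(p)$ and $X(1,2)D(p)$. The commutator of $D(1,0)$ and $X(1,2)$, together with $X(0,1)$, yields both off-diagonal matrix units. The matrices $D(p)X(1,2)$ then yield the diagonal ones.

Thus $T(\cdot,M)\parallel\eta$ for every $M$. But (6) says that $T(\cdot,m,\cdot)$ is invertible for $m\neq0$, a contradiction. ∎

## V. Examples

In the two families below, every function is either determinantal or obstructed. Propositions 1 and 3 then leave no intermediate case.

### A. Linear Component Codes

A *minor* of a binary linear code is a code obtained from it by puncturing and shortening, up to the order of coordinates. A code is *series-parallel* if it is a direct sum of codes built from codes of length one by two operations: duplicating a coordinate, and splitting a coordinate into two whose sum is the old one. Let $\mathfrak C_6$ be the $(6,3)$ cycle code of the complete graph $K_4$.

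We use the following classical theorem [13], [14]. A non-empty connected binary matroid with no $M(K_4)$ minor is obtained from a one-element matroid by series and parallel extensions. In coding terms, a binary linear code with no minor $\mathfrak C_6$ is series-parallel.

**Proposition 4.** *The indicator function of a series-parallel code is determinantal. The indicator function of any other binary linear code is obstructed.*

*Proof.* The two operations join a coordinate to a repetition node or to a parity check of degree three. The first claim follows from Lemma 1(b) and (d).

Shortening is contraction with $(1,0)$. Puncturing is, up to a constant, contraction with $(1,1)$. It thus suffices to show that $\mathfrak C_6$ is obstructed.

Take as legs $0,1,2$ the three edges at one vertex of $K_4$. Contract the edge disjoint from leg $j$ with $(1,y_j)$. Then $T$ vanishes on words of odd weight, and its values on $000$, $011$, $101$, $110$ are the four factors in
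$$\Delta=4\,(1+y_0y_1y_2)(y_0+y_1y_2)(y_1+y_0y_2)(y_2+y_0y_1).$$
These are distinct irreducible polynomials, so $\Delta$ is not a square. ∎

A series-parallel code can be replaced by a forest of repetition nodes and parity checks with hidden bits, to which [2] applies. In this sense, the duality argument of [2] already reaches every binary linear component code that can be reached.

A series-parallel code or its dual always contains a non-zero word of weight at most two. Hence every code with distance and dual distance at least three is obstructed. This includes the Hamming codes of length at least seven and the Golay code.

### B. Symmetric Constraints

Write $f=[f_0,\dots,f_n]$ if $f$ has $n$ legs and takes the value $f_k$ on words of weight $k$. The function $[0,0,1,0,0]$ is the *ice rule*. The description of the determinantal cases below is closely related to [11]. We give a direct proof, since we need all other cases to be obstructed.

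**Proposition 5.** *A non-zero symmetric function is determinantal in each of the following cases, and obstructed otherwise.*

$(i)$ *There is $(\alpha,\beta,\gamma)\neq0$ with $\alpha f_k+\beta f_{k+1}+\gamma f_{k+2}=0$ for $0\le k\le n-2$.*

$(ii)$ *$n=4$, and $f$ is obtained from the ice rule by applying the same invertible matrix to all legs.*

*Proof.* Let $F(r)=f(r,\dots,r)$. Condition $(i)$ says that the three second derivatives of $F$ are linearly dependent. It is invariant under a common change of basis, which brings $f$ to $[a,0,\dots,0,b]$ or to $[a,b,0,\dots,0]$. The first is a weighted repetition code. The second is determinantal by Lemma 1(c), with a $1\times1$ matrix.

For the ice rule, take the vectors $p_j=(1,0),(0,1),(1,1),(1,e^{i\pi/3})$. All their pairwise determinants have modulus one. The Cauchy–Binet formula gives $\det\sum_jt_jp_jp_j^*=\sum_{j<k}t_jt_k$, and Lemma 1(c) applies.

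Conversely, let $f$ be unobstructed. For $n\le3$, condition $(i)$ always holds.

Let $n=4$. If $F$ has a root of multiplicity at least three, then $(i)$ holds. If it has two double roots, then $(ii)$ holds. Otherwise, by the normal forms of binary quartics [15], we may assume that $f=[1,0,1,0,0]$, or that $f=[1,0,c,0,1]$ with $c\ne\pm1/3$. For $T=[T_0,T_1,T_2,T_3]$,
$$\Delta=(T_0T_3-T_1T_2)^2-4(T_0T_2-T_1^2)(T_1T_3-T_2^2).$$
Contracting one leg with $(1,y)$ gives, in the two cases,
$$\Delta=4-3y^2,\qquad \Delta=4c^3(y^4+1)+(1-6c^2-3c^4)\,y^2 .$$
The first is not a square. The second is a square only if $c=0$ or $1-6c^2-3c^4=\pm8c^3$. Since $3c^4+8c^3+6c^2-1=(c+1)^3(3c-1)$, this leaves $c\in\{0,1,-1\}$. In each of these cases $(i)$ holds.

Let $n\ge5$. Contract $n-4$ legs with the same vector $r$, and let $H(r)$ be the $3\times3$ Hankel determinant of the resulting five values. Suppose that $H(r^*)\neq0$. Let $g$ be the five-leg function obtained by contracting $n-5$ legs with $r^*$.

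Contract the fifth leg of $g$ with a vector $s$ near $r^*$. The result is unobstructed and violates $(i)$. By the case $n=4$, its quartic form is a square. These quartics depend linearly on $s$. In a pencil spanned by two non-proportional forms, all but finitely many members have a simple root. So the quartics are all proportional, which means that the fifth leg of $g$ splits off. By symmetry every leg splits off, and then $H(r^*)=0$, a contradiction.

Hence $H\equiv0$. Up to a non-zero constant, $H(1,y)$ is the Wronskian of the three second derivatives of $F$, evaluated at $(1,y)$. They are therefore linearly dependent, which is $(i)$. ∎

Case $(i)$ contains repetition nodes, parity checks, matchings, monotone clauses and Fibonacci gates. On the other hand, 'at most two out of four' has $\Delta=(1+y)(1-3y)$ and is obstructed. In the sense of Proposition 3, the path tree for matchings [3] has no counterpart for $2$-matchings at vertices of degree four or more.

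Case $(ii)$ does not reduce to nodes of degree three joined in a tree, because each of its $4\times4$ flattenings has rank three. Its boundary condition can be written down. Let $\theta=e^{2\pi i/3}$, read indices modulo $3$, and take
$$B_j(x_{j+1},x_{j+2})=\mathbb I(x_{j+1}=1,\,x_{j+2}=0)-\theta\,\mathbb I(x_{j+1}=0,\,x_{j+2}=1).$$
Checking on product functions $\Phi$, one finds
$$m_j=(\alpha+\beta\theta^j,\ \gamma+\delta\theta^{2j}),\qquad f(\cdot,\Phi)=\frac{3}{1-\theta}\,(\gamma,\alpha),$$
where $\alpha,\beta,\gamma,\delta$ are linear in $\Phi$. The BP update is $f(\cdot,m_1,m_2,m_3)=3(\alpha\gamma-\beta\delta)(\gamma,\alpha)$, in agreement with (2). Thus a walk that returns to an ice node meets a node of degree two, which flips the bit and attaches a phase.

## VI. Theoretical Implications

Propositions 1 and 2 can be summarized as follows.

> A binary factor can be added to bits and parity checks, without ever losing the existence of an exact self-avoiding walk tree, if and only if it is determinantal.

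The class is large enough to contain all functions of three bits. By the matrix-tree theorem and Lemma 1(c), it also contains the constraint that a set of edges forms a spanning tree of a given graph. It is nevertheless thin. Principal minors are invariant under diagonal conjugation, so the determinantal functions with $f(0,\dots,0)\neq0$ have dimension at most $n^2-n+2$. This is less than $2^n$ for $n\geq4$.

Two questions remain open. $(i)$ The boundary conditions of Proposition 1 are complex in general, and we have proved nothing about the error caused by truncating the tree. It would be useful to know which determinantal factors admit non-negative boundary conditions. $(ii)$ There are non-determinantal functions that become determinantal when any one leg is contracted [10]. Outside the two families of Section V, a function can therefore be neither determinantal nor obstructed. Proposition 2 applies to such functions, but we do not know whether deeper prunings can handle them.
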